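# A Counting Proof of the Detection Guarantees for Localized Categorical Attributes on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How localized can pure noise look on a graph? Can a fractional node set make it look more localized than any ordinary set? These questions govern the detection guarantees of Chen, Yang, Zong, Singh and Kovačević for the graph wavelet statistic, the graph scan statistic and its convex relaxation under Bernoulli noise. We give short, self-contained proofs of all three guarantees. Both scan statistics are controlled by one application of Markov's inequality to a weighted sum over all node sets. The wavelet statistic is controlled by a telescoping identity and Hoeffding's inequality. We recover the original theorems with their thresholds and constants, and we obtain weaker conditions on the signal.

## I. Introduction

A binary attribute on a network is localized when its ones concentrate on a node set with a cheap boundary. Chen et al. [1] test for localization with three statistics. Their main result consists of one guarantee for each statistic [1, Theorems 1–3]: once the attribute is strong enough, both error probabilities are small.

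The hard part is to bound the scan statistics under the null hypothesis. They maximize a likelihood ratio over all sets with a small cut, or over a continuum of fractional sets, and they estimate the background rate from the same data. The route in [1] replaces the likelihood ratio by a quadratic and then adapts two bounds on Gaussian suprema from [2].

We instead keep the likelihood ratio and charge each node set a price of $\log N$ per unit of cut. Two elementary counts show that, with high probability, no set beats its price by much. The price is linear in the cut, so the same bound passes to fractional sets by averaging over their level sets.

**Contributions.** We provide:

- one inequality (Lemma 2) that controls both scan statistics, with a proof that uses no concentration inequality, random spanning tree or optimization duality;
- a direct proof of the wavelet guarantee that needs no separate orthogonality, sparsity or maximal inequality; and
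- sharper conclusions, including a common threshold of order $(\rho+1)\log N$ for both scans at level $1/N$, in place of $(\rho+\log N)\log N$.

**Paper outline.** Section II fixes the model, Section III credits earlier work, Section IV states the guarantees and derives those of [1] from them, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Let $G=(\mathcal V,\mathcal E,A)$ be an undirected graph with $N\ge3$ nodes and positive edge weights. (The signal conditions of [1] cannot hold for $N\le 2$.) For $x\in\mathbb R^N$, put
$$
\mathrm{TV}_1(x)=\sum_{\{i,j\}\in\mathcal E}A_{ij}|x_i-x_j|,
$$
and let $\mathrm{TV}_0(x)$ count the edges with $x_i\ne x_j$. Logarithms are natural unless a base is shown.

**Bernoulli noise model.** We observe $y\in\{0,1\}^N$ with independent coordinates. For $0\le\epsilon<\mu\le1$, the hypotheses are
$$
H_0:\ \mathbb Ey=\epsilon\mathbf 1,\qquad
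H_1:\ \mathbb Ey=\epsilon\mathbf 1+(\mu-\epsilon)\mathbf 1_C,\quad \mathrm{TV}_p(\mathbf 1_C)\le\rho .
$$
We take $p=0$ for the wavelet statistic and $p=1$ for the scans; these agree on unweighted graphs. Each test rejects $H_0$ when its statistic exceeds a threshold $\tau$. Fix error tolerances $\delta_1,\delta_2\in(0,1)$ and write
$$
u=\sqrt{\tfrac12\log(1/\delta_2)} .
$$

**Scale of the weights.** For the scans, we assume that the edges of weight at least 1 contain a spanning tree. Every connected unweighted graph qualifies. Some normalization is necessary, although [1] leaves it implicit. Section IV-C explains why, and extends the guarantees of [1] to all graphs with minimum cut at least 1.

**Standard tools.** Hoeffding's inequality [12] gives, for $\|h\|_2\le1$ and $s\ge0$,
$$
\mathbb P\{h^T(y-\mathbb Ey)\ge s\}\le e^{-2s^2}. \tag{1}
$$
The Bernoulli divergence $\mathrm{KL}(a\|q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$ satisfies Pinsker's inequality $\mathrm{KL}(a\|q)\ge2(a-q)^2$. For $0<q<1$, it also satisfies
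$$
\mathrm{KL}(a\|q)=\sup_{\theta\in\mathbb R}\{\theta a-\psi(\theta)\},\qquad \psi(\theta)=\log(1-q+qe^\theta). \tag{2}
$$
If $a\ge q$, it suffices to take $\theta\ge0$, since the expression is concave in $\theta$ with slope $a-q$ at zero.

## III. Related Work

The closest analysis of the scans is that of Sharpnack, Krishnamurthy and Singh [2], for Gaussian noise. It uses Gaussian complexities and a concentration inequality for uniform spanning trees, and it connects the relaxation to binary vectors through Lagrangian duality. Encoding a cut on a spanning tree comes from this line of work. Fan and Guan [5] study cut-penalized estimation and testing with weights in the spanning tree polytope; our extension to general weights follows their viewpoint.

The ingredients of our scan proof are classical. Summing maximized likelihoods over the possible counts is the method of types [6], in the form used by Shtarkov [7]. Weighting a union bound by description length is standard in complexity regularization [8]. Averaging over level sets is the coarea formula, which underlies the Lovász extension [10]. For a single set, Walther [9] gives sharper likelihood ratio tails than we need. Our contribution is to combine these ingredients so that one bound settles both scans.

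For wavelets, the idea that few cut edges force a large coefficient appears in [3], [4] and [1]. We keep that idea and shorten its execution. The refinement in Appendix D is in the spirit of the wavelet inequalities for functions of bounded variation in [11].

## IV. Methodology

### A. Graph Wavelet Statistic

Starting from $\mathcal V$ at level 0, recursively split each connected set $S$ into two nonempty connected sets $S_1,S_2$, stopping at singletons. Call these sets *cells*, and let $L$ be the depth of the resulting tree. The $N-1$ splits define
$$
w_S=\sqrt{\frac{|S_1||S_2|}{|S|}}\left(\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_2}}{|S_2|}\right),
\qquad \widehat w=\max_S|w_S^Ty| .
$$
Each $w_S$ has unit norm and zero sum. The splits are *even* if the sizes of $S_1$ and $S_2$ always differ by at most one. The proof in [1] assumes even splits; we allow any tree.

**Lemma 1.** *Under $H_0$, we have $\mathbb P\{\widehat w>\tau_w\}\le\delta_1$, where $\tau_w=\sqrt{\frac12\log(2N/\delta_1)}$.*

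**Theorem 1.** *Put $D=|C|(1-|C|/N)$ and $K=1+\rho(L-1)$. If $\tau\ge\tau_w$ and*
$$
\sqrt D\,(\mu-\epsilon)\ge\sqrt K\,(\tau+u),
$$
*then the test $\widehat w>\tau$ has type-1 error at most $\delta_1$ and type-2 error at most $\delta_2$.*

Theorem 1 of [1] uses $\tau=\sqrt{\log N}+\sqrt{2\log(2/\delta_1)}$, which exceeds $\tau_w$. It assumes
$$
\sqrt D\,(\mu-\epsilon)\ge\sqrt{1+\rho\log N}\,\Big(\tau+\sqrt{2\log(2/\delta_2)}\Big), \tag{3}
$$
and it bounds the errors by $\delta_1$ and $1-(1-\delta_2)^4\ge\delta_2$. In the proof in [1], the logarithm in $1+\rho\log N$ is the depth of an evenly split tree, so its base is 2. Even splits give $L-1<\log_2N$, so that theorem is a special case of ours. Appendix D shows that it also holds when this logarithm is read as natural.

Choosing $\delta_1=\delta_2=1/N$ and $\tau=\tau_w$ gives the asymptotic form.

**Corollary 1.** *Over the alternatives with $\sqrt D(\mu-\epsilon)\ge2\sqrt{K\log N}$, the two errors sum to at most $2/N$.*

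Appendix A proves Lemma 1 and Theorem 1. The idea is that $D$ telescopes into at most $K$ nonzero squared coefficients.

### B. Graph Scan Statistic

Let $q=\mathbf 1^Ty/N$. For nonempty $B\subseteq\mathcal V$, put
$$
a_B=\mathbf 1_B^Ty/|B|,\qquad \ell(B)=|B|\,\mathrm{KL}(a_B\|q),
$$
and set $\ell(\emptyset)=0$. The graph scan statistic is
$$
\widehat g=\max\{\ell(B):\mathrm{TV}_1(\mathbf 1_B)\le\rho\}.
$$
Its convex relaxation is
$$
\widehat r=\sup\Big\{t\,\mathrm{KL}\Big(\frac{x^Ty}{t}\,\Big\|\,q\Big):\
0<t\le N,\ x\in[0,1]^N,\ \mathrm{TV}_1(x)\le\rho,\ \mathbf 1^Tx\le t,\ x^Ty\ge tq\Big\}.
$$
The last constraint is the one-sided convention from a footnote of [1]. Algorithm 2 of [1] enforces it automatically: for each $t$ it maximizes $x^Ty$, and $x=(t/N)\mathbf 1$ already attains $tq$. Our proofs are unchanged if $t$ is restricted to integers.

The following lemma is the heart of the paper.

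**Lemma 2.** *Under $H_0$, with probability at least $1-\delta_1$,*
$$
\ell(B)\le \mathrm{TV}_1(\mathbf 1_B)\log N+\log(2eN^2/\delta_1)\qquad\text{for all }B\subseteq\mathcal V. \tag{4}
$$

Define
$$
\tau_s=\rho\log N+\log(2eN^2/\delta_1),\qquad
\Lambda=\Big(1-\frac{|C|}N\Big)\sqrt{|C|}\,(\mu-\epsilon).
$$

**Theorem 2.** *If $\tau\ge\tau_s$ and $\Lambda\ge\sqrt{\tau/2}+u$, then the test $\widehat g>\tau$ has type-1 error at most $\delta_1$ and type-2 error at most $\delta_2$.*

**Theorem 3.** *Under the same conditions, the same bounds hold for the test $\widehat r>\tau$.*

To compare with [1], put $b=\sqrt\rho+\sqrt{\frac12\log N}$. The thresholds used there for $\widehat g$ and $\widehat r$ are
$$
\tau_g=8\Big(b\sqrt{2\log(N-1)}+\sqrt{2\log2}+\sqrt{\tfrac92\log(2/\delta_1)}\Big)^2,
$$
$$
\tau_r=8\Big(\frac{\log2N+1}{b\sqrt{\log N}}+2b\sqrt{\log N}+\sqrt{2\log2}+\sqrt{\tfrac92\log(2/\delta_1)}\Big)^2 .
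$$
Since $N\ge3$, we have $2\log(N-1)\ge\log N\ge1$. Hence
$$
\min(\tau_g,\tau_r)\ge8\rho\log N+4\log^2N+36\log(2/\delta_1)\ge\tau_s. \tag{5}
$$
With $\tau=\tau_g$ and $\tau=\tau_r$, respectively, the conditions in Theorems 2 and 3 of [1] are exactly
$$
\Lambda\ge\sqrt\tau+\Big(\sqrt{\tfrac12}+\sqrt{\tfrac{|C|}{2N}}\Big)\sqrt{\log(2/\delta_2)} .
$$
This implies our condition. The error bounds claimed there are $1-(1-\delta_1)^2\ge\delta_1$ and $1-(1-\delta_2)^3\ge\delta_2$, so both theorems follow.

Now take $\delta_1=\delta_2=1/N$ and $\tau=\tau_s$, and use $\sqrt{\tau/2}+u\le\sqrt{\tau+2u^2}$.

**Corollary 2.** *For either scan, over the alternatives with $\Lambda\ge\sqrt{(\rho+6)\log N}$, the two errors sum to at most $2/N$.*

Appendix B proves Lemma 2 and Theorem 2. Appendix C deduces Theorem 3 by averaging (4) over level sets.

### C. Discussion

- **What the proof avoids.** The argument in [1] uses $\mathrm{KL}(a\|q)\le8(a-q)^2$, which fails for small $q$. It also carries Gaussian bounds over to Bernoulli variables by analogy. We need neither step, and Lemma 2 is uniform in $\epsilon$.

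- **The weights need a scale.** If the total edge weight is at most $\rho$, every set is feasible. Under $H_0$ with $\epsilon=1/2$, the set $\{i:y_i=1\}$ then makes both scans at least about $(N/2)\log2$. For fixed $\rho$ and $\delta_1$, the thresholds are only $O(\log^2N)$.

- **The other conventions are also needed.** Without one-sidedness, $x=0$ and $t=N$ would give $\widehat r\ge N\log\frac1{1-q}$ under either hypothesis. Lemma 5 of [1] is printed with $p=0$, but the proof there needs $\mathbf 1_C$ to be feasible, which means $p=1$. Finally, the wavelet guarantee must depend on balance or depth: if each split of a path removes one endpoint, then $\widehat w\le1$ for every $y$.

- **General weights.** Take any random spanning tree, and let $c(B)$ be the expected number of its edges cut by $B$. Jensen's inequality and the count (9) below give $\sum_BN^{-c(B)}\le2e$. Thus Lemma 2 holds with $c(B)$ in place of $\mathrm{TV}_1(\mathbf 1_B)$. For the weighted uniform spanning tree, $c(B)$ is the boundary resistance used in [2].

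  Suppose now only that every cut has weight at least 1. Replace each edge $\{i,j\}$ by $\lceil2kA_{ij}\rceil$ parallel edges. The resulting multigraph is $2k$-edge-connected, so by the Tutte–Nash-Williams theorem it has $k$ edge-disjoint spanning trees [13]. For large $k$, a uniform choice among them gives $c(B)\le3\,\mathrm{TV}_1(\mathbf 1_B)$. Our proofs then apply with $3\rho$ in place of $\rho$ in $\tau_s$. The factor 8 in (5) absorbs this change, so Theorems 2 and 3 of [1] hold for these graphs too.

## V. Conclusions

The three guarantees of [1] reduce to counting. The wavelet test rests on the number of cells that contain a cut edge. The scan rests on the number of possible empirical rates and the number of cuts of a tree. Because the resulting bound is affine in the cut cost, the convex relaxation inherits it with no loss.

## References

[1] S. Chen, Y. Yang, S. Zong, A. Singh and J. Kovačević, "Detecting localized categorical attributes on graphs," *IEEE Trans. Signal Process.*, 2017. arXiv:1604.00657.

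[2] J. Sharpnack, A. Krishnamurthy and A. Singh, "Near-optimal anomaly detection in graphs using Lovász extended scan statistic," *NIPS*, 2013. arXiv:1312.3291.

[3] J. Sharpnack, A. Krishnamurthy and A. Singh, "Detecting activations over graphs using spanning tree wavelet bases," *AISTATS*, 2013. arXiv:1206.0937.

[4] A. Singh, R. Nowak and R. Calderbank, "Detecting weak but hierarchically-structured patterns in networks," *AISTATS*, 2010. arXiv:1003.0205.

[5] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Ann. Statist.*, 2018. arXiv:1703.01421.

[6] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] Yu. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[8] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, 1991.

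[9] G. Walther, "Tail bounds for empirically standardized sums," arXiv:2109.06371, 2021.

[10] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[11] A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, "Harmonic analysis of the space BV," *Rev. Mat. Iberoam.*, 2003.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[13] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017, Section 2.4.

## Appendix

### A. Proof of Theorem 1

Under $H_0$, every $w_S^Ty$ has mean zero. By (1) and a union bound,
$$
\mathbb P\{\widehat w>\tau_w\}\le2Ne^{-2\tau_w^2}=\delta_1 .
$$
This proves Lemma 1 and the type-1 bound.

Under $H_1$, put $d_S=w_S^T\mathbf 1_C$, $m=\max_S|d_S|$ and $D(S)=|S\cap C|-|S\cap C|^2/|S|$. Expanding the square gives
$$
d_S^2=D(S)-D(S_1)-D(S_2). \tag{6}
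$$
Since $D(\mathcal V)=D$ and $D(S)=0$ on singletons, summing over the splits yields $D=\sum_Sd_S^2$.

A cell with $d_S\ne0$ meets both $C$ and its complement. Being connected, it contains a cut edge. Cells on one level are disjoint, so each of the levels $1,\dots,L-1$ has at most $\rho$ such cells, and level 0 has one. Therefore
$$
m^2\ge D/K. \tag{7}
$$
For some $h=\pm w_S$, we thus have $\mathbb E\,h^Ty=(\mu-\epsilon)m\ge\tau+u$. By (1),
$$
\mathbb P\{\widehat w\le\tau\}\le\mathbb P\{h^Ty\le\tau\}\le e^{-2u^2}=\delta_2 .\qquad\blacksquare
$$

### B. Proof of Theorem 2

**Counting rates.** Fix a nonempty set $B$. Let $P_{\alpha,\beta}$ be the product Bernoulli law with rate $\alpha$ on $B$ and rate $\beta$ elsewhere. For every $y$, the overall mean $q$ maximizes the likelihood among constant rates. Also $e^{\ell(B)}=P_{a_B,q}(y)/P_{q,q}(y)$. Hence
$$
P_{\epsilon,\epsilon}(y)\,e^{\ell(B)}\le P_{q,q}(y)\,e^{\ell(B)}=P_{a_B,q}(y).
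$$
The pair $(a_B,q)$ is determined by the numbers of ones inside and outside $B$. It therefore takes at most $(|B|+1)(N-|B|+1)\le N^2$ values. Sum over $y$, grouping by this pair. Each group contributes at most 1, because each $P_{\alpha,\beta}$ is a probability law. So under $H_0$,
$$
\mathbb E\,e^{\ell(B)}\le N^2, \tag{8}
$$
and this also holds for $B=\emptyset$.

**Counting cuts.** Fix a rooted spanning tree $T$. A set $B$ is determined by whether it contains the root and by the set $F_B$ of tree edges that it cuts. Thus
$$
\sum_BN^{-|F_B|}=2\sum_{F\subseteq T}N^{-|F|}=2\Big(1+\frac1N\Big)^{N-1}\le2e. \tag{9}
$$
Choose $T$ with all weights at least 1, so that $|F_B|\le\mathrm{TV}_1(\mathbf 1_B)$. By (8) and (9),
$$
\mathbb E\sum_Be^{\ell(B)}N^{-\mathrm{TV}_1(\mathbf 1_B)}\le2eN^2 .
$$
By Markov's inequality, with probability at least $1-\delta_1$, the sum is at most $2eN^2/\delta_1$. Each term then obeys the same bound, which is (4). This proves Lemma 2. On this event $\widehat g\le\tau_s$, which gives the type-1 bound.

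**Power.** Under $H_1$, let $h=\big(\mathbf 1_C-\frac{|C|}N\mathbf 1\big)/\sqrt{|C|}$. Then
$$
\|h\|_2^2=1-\frac{|C|}N\le1,\qquad h^Ty=\sqrt{|C|}\,(a_C-q),\qquad \mathbb E\,h^Ty=\Lambda .
$$
By (1), with probability at least $1-\delta_2$, we have $h^Ty>\Lambda-u\ge\sqrt{\tau/2}$. On this event, Pinsker's inequality gives
$$
a_C>q\qquad\text{and}\qquad\ell(C)\ge2(h^Ty)^2>\tau. \tag{10}
$$
Since $C$ is feasible, $\widehat g>\tau$. $\blacksquare$

### C. Proof of Theorem 3

On the event (10), the pair $(x,t)=(\mathbf 1_C,|C|)$ is feasible, so $\widehat r\ge\ell(C)>\tau$. This gives the type-2 bound.

For the type-1 bound, we show that (4) implies $\widehat r\le\tau_s$. If $q\in\{0,1\}$, then $\widehat r=0$, so assume $0<q<1$. Take a feasible pair $(x,t)$ and put $B_s=\{i:x_i>s\}$. Checking node by node and edge by edge,
$$
x=\int_0^1\mathbf 1_{B_s}\,ds,\qquad \mathrm{TV}_1(x)=\int_0^1\mathrm{TV}_1(\mathbf 1_{B_s})\,ds .
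$$
For $\theta\ge0$ we have $\psi(\theta)\ge0$. Using $\mathbf 1^Tx\le t$, then (2), then (4),
$$
\begin{aligned}
\theta x^Ty-t\psi(\theta)
&\le\int_0^1\sum_{i\in B_s}\big(\theta y_i-\psi(\theta)\big)\,ds
\le\int_0^1\ell(B_s)\,ds\\
&\le\mathrm{TV}_1(x)\log N+\log(2eN^2/\delta_1)\le\tau_s .
\end{aligned}
$$
Since $x^Ty/t\ge q$, the supremum of the left side over $\theta\ge0$ is $t\,\mathrm{KL}(x^Ty/t\,\|\,q)$. Hence $\widehat r\le\tau_s$. $\blacksquare$

### D. A Refinement for Even Splits

Nothing in Appendices A–C depends on this part. It covers the stronger reading of (3), with a natural logarithm in $1+\rho\log N$, which the argument in [1] does not give. It also shows that this logarithm can be capped by a constant.

**Lemma 3.** *Suppose the splits are even and $\mathrm{TV}_0(\mathbf 1_C)\le\rho$. Put $K'=1+\rho\min\{\log N,13\}$. If $D\ge K'(\sqrt{\log N}+2)^2$, then $m^2\ge D/K'$.*

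Condition (3) implies this hypothesis, because $\mu-\epsilon\le1$ and $\sqrt{2\log2}>1$. Appendix A uses $K$ only through (7), so it then applies with $K'\le1+\rho\log N$ in place of $K$.

*Proof.* Put $M=D/K'$ and suppose $m^2<M$. Since $D>0$, we have $\rho\ge1$. Complementing $C$ changes neither $D$ nor $m$, so assume $|C|\le N/2$. Then $|C|\le2D$.

Cells on level $j$ have size $\lfloor N/2^j\rfloor$ or $\lceil N/2^j\rceil$. Let $J$ be the first level whose cells all have at most $4M$ nodes. Since $N\ge4D>4M$, we have $J\ge1$ and
$$
N/2^{J-1}>4M-1. \tag{11}
$$
Let $E_j$ be the sum of $d_S^2$ over level $j$. As in Appendix A, $E_0<M$ and $E_j\le\rho M$. At most $\rho$ cells on level $J$ have $D(S)>0$, and each has $D(S)\le|S|/4\le M$. Telescoping (6) down to level $J$ gives
$$
D\le\rho M+\sum_{j<J}E_j. \tag{12}
$$

*Case 1: $z=\log N\le13$.* By (12), $M(1+\rho z)=D<M(1+\rho J)$, so $J>z$. Then (11) and $M\ge(\sqrt z+2)^2$ give
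$$
e^{(1-\log2)z}>2M-\tfrac12>2z+8\sqrt z+7 .
$$
The leftmost expression is convex in $z$ and the rightmost is concave. The leftmost is the smaller one at $z=0$, and also at $z=13$, where it is below 55 and the rightmost exceeds 61. It is therefore smaller throughout $[0,13]$, a contradiction.

*Case 2: $\log N>13$.* Now $M>31$. On an evenly split cell of size $s\ge3$, every entry of $w_S$ has magnitude at most
$$
\sqrt{\frac{s+1}{s(s-1)}}\le\frac1{\sqrt{s-2}} .
$$
By (11), a cell on level $j=J-7-i$, with $i\ge0$, has
$$
s-2>2^{6+i}(4M-1)-3\ge250\cdot2^iM .
$$
For that level,
$$
E_j\le m\sum_S|d_S|\le\frac{|C|\,2^{-i/2}}{\sqrt{250}} .
$$
Together these levels contribute at most $(2+\sqrt2)|C|/\sqrt{250}<0.44D$. At most six other levels occur in (12), so $D\le7\rho M+0.44D$. Thus $D\le12.5\rho M<K'M=D$, a contradiction. $\blacksquare$
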